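\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cb}{\widehat C^{\mathrm{bal}}_\alpha}
\newcommand{\dD}{\delta_{\mathrm D}}
\newcommand{\dM}{\delta_{\mathrm M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Doubly Exact Conformal Prediction for Spatial Data via Balanced Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conformal interval for spatial data can draw its validity from the sampling design or from a model for the field. Existing intervals with exact coverage commit to one of the two. The sequentially whitened interval of Sen and Saha is exact under any design when the residuals are elliptical with a correct working covariance. We show that its coverage can be arbitrarily low when that covariance is wrong, even under random sampling. We then construct one bounded interval that has the same exact coverage if \emph{either} the model is correct \emph{or} the sampling is exchangeable. It is obtained from a transportation problem on observed and simulated kriging errors. When both conditions fail, its coverage error is at most twice the product of a design error and a model error, with no remainder. If the model holds and the covariance has a nugget, its width matches the whitened width, and in the Gaussian case the oracle width, up to relative error $O_{\Prob}(m^{-1/2})$ along any sequence of designs with $m$ calibration sites. Finally, a correct covariance cannot be weakened to a correct covariance family. At almost every configuration of sites, a prediction set with coverage exactly $1-\alpha$ over the exponential family with a nugget is unbounded with probability at least $1-2\alpha$, and this bound is sharp.
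\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction interval can be justified by a model for the responses or by the way the data were sampled. Conformal prediction takes the second route. If the calibration observations and the target are exchangeable, it gives finite-sample coverage however poor the fitted model is \citep{vovk2005}.

For point-referenced spatial data, neither justification is secure. Monitoring sites are seldom a random sample, and a working covariance is seldom correct. An analyst usually does not know which of the two assumptions is nearer the truth.

\citet{mao2024} showed that randomly sampled locations make spatial data exchangeable, and built conformal intervals from standardized leave-one-out kriging errors; see also \citet{pion2025}. Weighting extends this approach to other designs when the sampling probabilities are known \citep{tibshirani2019,geounicp2026}. At a fixed design, the localized intervals of \citet{mao2024} are valid in an infill limit.

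\citet{sen2026} recently obtained a finite-sample result at an arbitrary fixed design. They whiten the residuals sequentially, placing the target last. Their main theorem gives exact coverage when the residuals are elliptical and the working covariance is correct. However, their scores depend on the order of the sites, so random sampling no longer makes the scores exchangeable. The model-based guarantee is gained at the price of the distribution-free one.

Procedures that need only one of two assumptions are called doubly robust. For independent data under covariate shift, \citet{lei2021} and \citet{yang2024} give prediction sets of this kind, and the latter bound the coverage bias by a product of two nuisance errors. Their coverage guarantees are asymptotic and rely on independent replication. A spatial data set is a single draw of a dependent field.

In this article, we construct a spatial interval that is doubly robust exactly and in finite samples. We make three contributions.
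\begin{enumerate}
\item \emph{Methodology.} We convert whitened residuals into angular scores, stack them with simulated scores, and flag large entries subject to fixed row and column totals. Inverting the flag of the target gives a bounded interval.
\item \emph{Validity and optimality.} The interval has the exact coverage of \citet[Theorem~1]{sen2026} under their hypothesis. It has the same coverage under exchangeable sampling, for every residual law and every working covariance. Under their hypothesis, the added protection has no first-order cost in width.
\item \emph{Robustness and its limits.} We bound the coverage error by a product of design and model errors, and give a Gaussian version that does not grow with the number of sites. We also prove that no bounded interval is exact when the covariance parameters are unknown and the design is fixed and generic.
\end{enumerate}

Section~\ref{sec:problem} sets out the two assumptions and shows that existing intervals each need their own. Section~\ref{sec:method} gives the construction and the main theorem. Section~\ref{sec:theory} treats width, misspecification and unknown parameters, and Section~\ref{sec:disc} discusses what remains open. All proofs are collected in the Supplementary Material.

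\section{Problem definition}
\label{sec:problem}

\subsection{Residuals and whitening}

We use the split setting of \citet{sen2026}. A \emph{site} is a pair $(x,s)$ of covariates and a location $s\in\R^2$. A fitting set $\mathcal F$ supplies a mean estimate $\widehat f$, residuals $r_{\mathcal F}$, and a positive-definite working covariance, given by a covariance function and possibly a nugget. There are also $m$ calibration sites and one target. Put $n=m+1$, number these sites $1,\ldots,n$ in any order, and let $I$ be the number of the target.

Let $r_i=y_i-\widehat f(x_i)$. Let $u\in\R^n$ be the vector $(r_1,\ldots,r_n)^\top$ minus its working kriging predictor from $r_{\mathcal F}$, and let $S$ be the working covariance matrix of $u$. Renumbering the sites permutes the entries of $u$ and $S$. With the Cholesky factorization $S=LL^\top$, the whitened vector is
\[
e=L^{-1}u .
\]
Write $\widehat y$ and $\widehat\nu$ for the working kriging predictor of $y_I$ and its prediction variance, given both the fitting and the calibration data. For $\alpha\in(0,1)$, define
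\[
j=\lceil(1-\alpha)n\rceil,\qquad k=n-j,\qquad \gamma=j/n .
\]
Thus $\gamma$ is the usual conformal level, and $1-\alpha\le\gamma<1-\alpha+1/n$. We assume throughout that $m\ge2$ and $k\ge1$. When $k=0$, the conformal interval is the whole line.

\subsection{Two routes to exact coverage}

\subsubsection{When the working model is correct}

Number the target last, and let $\widehat q^{\,\mathrm W}$ be the $j$th smallest of $|e_1|,\ldots,|e_m|$. The whitened interval is $\widehat y\pm\widehat q^{\,\mathrm W}\widehat\nu^{1/2}$. Theorem~1 of \citet{sen2026} treats the sites and the fit as fixed. It states that this interval has coverage exactly $\gamma$ if the fitting, calibration and target residuals are jointly centred, absolutely continuous and elliptical, with the working covariance as scatter matrix. The vector $e$ is then spherical, so their hypothesis implies the following condition.
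\begin{description}
\item[(M)] The sites are fixed and $e/\|e\|$ is uniform on the unit sphere, either with $S$ fixed or conditionally on the fitting data.
\end{description}

\subsubsection{When the sampling is exchangeable}

The second route places no restriction on the residual law or on the working covariance.
\begin{description}
\item[(D)] Given the fitting data, the calibration and target triples $(x_i,s_i,y_i)$ are exchangeable.
\end{description}
This holds for any random field observed at independent and identically distributed sites drawn independently of the field \citep[Lemma~1]{mao2024}. With $Q=S^{-1}$, the standardized leave-one-out kriging errors are
\begin{equation}
\label{eq:loo}
Z_i=(Qu)_i/Q_{ii}^{1/2},\qquad i=1,\ldots,n .
\end{equation}
The leave-one-out conformal set of \citet{mao2024}, applied to these $n$ sites, retains a candidate response when $|Z_I|$ is at most the $j$th smallest of $|Z_1|,\ldots,|Z_n|$. It is valid under (D). Neither this set nor the whitened interval inherits the guarantee of the other.

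\begin{proposition}[Each interval needs its own assumption]
\label{prop:fail}
Fix $m$, $\alpha$ and the size of the fitting set.
\begin{enumerate}[label=(\alph*)]
\item Under (D), the coverage of the whitened interval can be arbitrarily close to $0$. This occurs with uniform locations, independent normal residuals and a stationary working covariance with a nugget.
\item Under (M), the coverage of the leave-one-out conformal set can be arbitrarily close to $1/2$.
\end{enumerate}
\end{proposition}

The examples, in Section~\ref{supp:fail}, use nearly singular matrices. They show that the missing guarantees are false, and are not meant to describe typical performance.

\subsection{When both routes fail}
\label{sec:both}

We need a measure of the departure from each condition. Let $H$ be a \emph{working law} for $u$. By default $H=N(0,S)$. We allow any absolutely continuous law that is determined by the fitting data and the sites, makes no reference to which site is the target, and is permuted when the sites are renumbered.

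\begin{assumption}[Nonpreferential choice of target]
\label{ass:np}
There is a $\sigma$-field $\cG$ such that $S$ and $H$ are $\cG$-measurable, and $I$ and $u$ are conditionally independent given $\cG$.
\end{assumption}

Typically $\cG$ records the fitting data and the $n$ sites in random order, without revealing the target. The assumption holds trivially when $I$ is fixed. Put $p_i=\Prob(I=i\mid\cG)$ and define the \emph{design error} and the \emph{model error} by
\begin{equation}
\label{eq:errors}
\dD=\frac12\sum_{i=1}^n\Bigl|p_i-\frac1n\Bigr|,
\qquad
\dM=\TV\Bigl\{\mathcal L\Bigl(\frac{u}{\|u\|}\Bigm|\cG\Bigr),\ \mathcal L\Bigl(\frac{u^*}{\|u^*\|}\Bigm|\cG\Bigr)\Bigr\},
\quad u^*\sim H .
\end{equation}
Here $\mathcal L$ denotes a law, $\TV$ is total variation distance, and $0/\|0\|=0$. Condition (M) gives $\dM=0$ for the default $H$. Condition (D) gives $\dD=0$ once the sites are numbered at random.

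For an intermediate case, let the calibration sites be drawn from a law $\pi$ and the target from a law $\pi_0$ with density $w=d\pi_0/d\pi$. Suppose that the draws are independent of one another, of the field and of the fitting data. Let $w_i$ be the value of $w$ at site $i$ and $\bar w=n^{-1}\sum_iw_i$. After random numbering, $p_i=w_i/(n\bar w)$, as in \citet{tibshirani2019}, and the sites have density $\bar w$ with respect to $\pi^{n}$. Hence
\[
\E\,\dD=\tfrac12\E_{\pi^n}|w_1-\bar w|\le\E_\pi|w-1|=2\TV(\pi,\pi_0).
\]
Our method does not use $w$.

\section{Method}
\label{sec:method}

Think of a conformal procedure as a rule that flags the sites whose responses it would fail to cover. Exactness under (D) asks that $k$ sites be flagged in every data set. A constraint of this kind is necessary for distribution-free validity \citep[Section~3]{tibshirani2026}. Exactness under (M) asks that each site be flagged with probability $k/n$ under the model. We impose both at once, as the row and column totals of one array.

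\subsection{Angular scores}

Let $a_i$ be the $i$th column of $L^{-1}$, scaled to unit length. Then $Z_i=a_i^\top e$. We define
\begin{equation}
\label{eq:theta}
\theta_i(u)=\arcsin\frac{|a_i^\top e|}{\|e\|}
=\arcsin\frac{|(Qu)_i|}{(Q_{ii}\,u^\top Qu)^{1/2}},
\qquad \theta_i(0)=0 .
\end{equation}
This is the angle between $e$ and the hyperplane on which site $i$ is predicted without error. It depends on $u$ only through its direction. The second expression shows that it does not depend on the order used for whitening.

Let $u(y)$ be the vector $u$ computed with a candidate value $y$ in place of $y_I$. As $y$ varies, the whitened vector moves along the line
\begin{equation}
\label{eq:line}
e=v+t\,a_I,\qquad t=(y-\widehat y)/\widehat\nu^{1/2},
\end{equation}
where $v$ is orthogonal to $a_I$ and does not depend on $y$. We use angles because along this line the score of the target changes at least as fast as any other.

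\begin{lemma}[Monotone score differences]
\label{lem:mono}
Let $l\ne i$ and $e=v+ta_i$ with $v\perp a_i$. On each of the half-lines $t\ge0$ and $t\le0$, the difference $\theta_i-\theta_l$ is nondecreasing in $|t|$ and tends to $\Delta_{il}=\arccos|a_i^\top a_l|$. It is strictly increasing in $|t|$ if $v\notin\operatorname{span}(a_i,a_l)$.
\end{lemma}

\subsection{Balancing over sites and replicates}
\label{sec:balance}

Choose a positive integer $B$. Form an array $\Theta$ with $nB$ rows and $n$ columns. Its first row is $\theta(u)=(\theta_1(u),\ldots,\theta_n(u))$. Its other rows are the scores of $nB-1$ fresh independent draws from $H$. Let $X$ solve
\begin{equation}
\label{eq:transport}
\text{maximize }\sum_{b,i}X_{bi}\Theta_{bi}
\quad\text{over}\quad
X\in\{0,1\}^{nB\times n},\quad
\sum_iX_{bi}=k\ \ \forall b,\quad
\sum_bX_{bi}=kB\ \ \forall i .
\end{equation}
Cyclic shifts of a row with $k$ ones give a feasible matrix. If there are several maximizers, take the one that maximizes $\sum_{b,i}X_{bi}U_{bi}$, where the $U_{bi}$ are independent uniform variables. Site $i$ is \emph{flagged} if $X_{1i}=1$.

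There is also a nonrandomized version, which we denote by $B=\infty$. Let $\lambda\in\R^n$ be the minimizer of smallest norm of the convex function
\begin{equation}
\label{eq:psi}
\Psi(\lambda)=\E_{u^*\sim H}\Bigl[\max_{|J|=k}\sum_{l\in J}\{\theta_l(u^*)-\lambda_l\}\Bigr]+\frac kn\sum_{l=1}^n\lambda_l .
\end{equation}
Site $i$ is then flagged if fewer than $k$ sites $l\neq i$ have $\theta_l(u)-\lambda_l\ge\theta_i(u)-\lambda_i$.

For fixed $S$ and $H$, let $A_i(u)$ be the probability, over the simulated rows and tie-breaking variables, that site $i$ is not flagged.

\begin{lemma}[Two-way balance]
\label{lem:balance}
For finite $B$,
\begin{equation}
\label{eq:balance}
\frac1n\sum_{i=1}^nA_i(u)=\gamma\quad\text{for every }u,
\qquad\qquad
\int A_i\,dH=\gamma\quad\text{for every }i .
\end{equation}
For $B=\infty$, the vector $\lambda$ exists and the second identity holds. The first holds whenever the numbers $\theta_i(u)-\lambda_i$ are distinct, which is the case for Lebesgue-almost every $u$. Otherwise it holds with $\ge$ in place of equality.
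\end{lemma}

Both lemmas are proved in Section~\ref{supp:balance}. The construction draws on several earlier ideas. Ranking data among simulated copies is the Monte Carlo test \citep{dwass1957}, and equalizing error rates across components is the balance of \citet{beran1988}. Optimal assignment produces distribution-free multivariate ranks \citep{hallin2021}, which have been used in conformal prediction for exchangeable data \citep{thurin2025}. Finding shifts by convex minimization, as in \eqref{eq:psi}, is standard in semi-discrete transport \citep{aurenhammer1998}. To our knowledge, using the two margins to secure two different coverage guarantees is new.

\subsection{The balanced conformal interval}

Using the same simulated rows and tie-breaking variables for every $y$, define
\begin{equation}
\label{eq:interval}
\Cb=\{y\in\R:\ \text{site $I$ is not flagged when }u=u(y)\}.
\end{equation}
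Given the data, the law of this set does not depend on how the sites are numbered.

\begin{theorem}[Double exactness of the balanced interval]
\label{thm:main}
Let $B$ be any positive integer.
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\Cb$ is a bounded interval, and it contains $\widehat y$ unless it is empty.
\item If (M) holds and $H=N(0,S)$, or if (D) holds and $H$ is any working law, then
\begin{equation}
\label{eq:exact}
\Prob\{y_I\in\Cb\}=\frac{\lceil(1-\alpha)(m+1)\rceil}{m+1}.
\end{equation}
\item Under Assumption~\ref{ass:np} alone,
\begin{equation}
\label{eq:product}
\bigl|\Prob\{y_I\in\Cb\mid\cG\}-\gamma\bigr|\le\min\{\dD,\ \dM,\ 2\,\dD\,\dM\}.
\end{equation}
\end{enumerate}
For $B=\infty$, part (i) and the (M) case of part (ii) hold as stated. The remaining claims hold if the numbers $\theta_i(u)-\lambda_i$ are almost surely distinct. Without this proviso, (D) gives coverage at least $\gamma$.
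\end{theorem}

Section~\ref{supp:main} proves the theorem. The coverage claims come from one identity. If $\gamma_i=\E\{A_i(u)\mid\cG\}$, the row totals imply that the coverage error equals
\[
\sum_{i=1}^n\Bigl(p_i-\frac1n\Bigr)(\gamma_i-\gamma).
\]
The first factor vanishes under (D). By the column totals, the second vanishes under (M).

\subsection{What balancing changes}

\paragraph{\emph{Recovering distribution-free validity.}}
Part (ii) reaches the conclusion of \citet[Theorem~1]{sen2026} under a strictly weaker hypothesis. Under (D), the field may be non-Gaussian and nonstationary, and the mean and covariance may be estimated from the fitting data in any way. For finite $B$, the responses may even be discrete. The user need not decide which condition holds.

\paragraph{\emph{Multiplying the two errors.}}
\citet[Theorem~3]{sen2026} bound the coverage error of whitening through Pinsker's inequality. With a Gaussian reference law, their bound on the distance from $1-\alpha$ is $1/n+\{\mathrm{KL}(\mathcal L(e)\,\|\,N(0,\mathrm{Id}))/2\}^{1/2}$. The square root is at least $\dM$, so \eqref{eq:product} multiplies it by the factor $\min\{1,2\dD\}$. One could obtain coverage \emph{at least} $\gamma$ under either condition by taking the union of the two sets in Proposition~\ref{prop:fail}. The union gives up the equalities \eqref{eq:balance}, on which both \eqref{eq:exact} and \eqref{eq:product} rest.

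\paragraph{\emph{Removing ellipticity.}}
Part (iii) gives exact coverage at a fixed design whenever $u$ and a draw from $H$ have the same law of direction. Thus $H$ may describe a skewed or otherwise nonelliptical field, and it need only be correct up to a positive random factor.

\subsection{Implementation}

The procedure has three steps.
\begin{enumerate}[label=(\alph*)]
\item Compute $\widehat y$, $\widehat\nu$ and $Q$ from the working covariance.
\item Draw and store the $nB-1$ simulated rows and the tie-breaking variables.
\item Test $y=\widehat y$ by solving \eqref{eq:transport}. If it is retained, locate the endpoint on each side by bisection, which Theorem~\ref{thm:main}(i) justifies.
\end{enumerate}
Problem \eqref{eq:transport} is a minimum-cost flow problem with $n^2B$ unit-capacity arcs, so each test takes polynomial time. Simulation causes no coverage error, even at $B=1$. The choice of $B$ matters for the width, which we study next.

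\section{Theoretical guarantees}
\label{sec:theory}

In Sections~\ref{sec:eff} and~\ref{sec:mis} we take $H=N(0,S)$, allow $B=\infty$, and put
\[
\varepsilon=n^{-1/2}+B^{-1/2}.
\]
Thus $\varepsilon=O(m^{-1/2})$ when $B\ge m$. Let $R=(a_i^\top a_l)_{i,l}$ be the working correlation matrix of the errors \eqref{eq:loo}. We assume that its operator norm satisfies
\begin{equation}
\label{eq:Lambda}
\|R\|\le\Lambda .
\end{equation}
A nugget makes this hold at every design. Suppose that the working covariance has spatial variance at most $\sigma^2$ and nugget $\tau^2>0$. Then $S\succeq\tau^2\mathrm{Id}$ and $Q_{ii}\ge1/S_{ii}\ge1/(\sigma^2+\tau^2)$, so
\[
\|R\|\le\|Q\|/\min_iQ_{ii}\le1+\sigma^2/\tau^2 .
\]

\subsection{Efficiency}
\label{sec:eff}

\begin{theorem}[Balancing has no first-order cost]
\label{thm:eff}
Fix $\alpha$ and $\Lambda$. Let $m\to\infty$ and $\varepsilon\to0$ along any sequence of problems satisfying (M) and \eqref{eq:Lambda}. The widths of the balanced and whitened intervals satisfy
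\[
W^{\mathrm{bal}}/W^{\mathrm W}=1+O_{\Prob}(\varepsilon).
\]
If $e\sim N(0,\mathrm{Id})$, then also $W^{\mathrm{bal}}/W^{\mathrm o}=1+O_{\Prob}(\varepsilon)$, where $W^{\mathrm o}=2\Phi^{-1}(1-\alpha/2)\,\widehat\nu^{1/2}$ is the width of the oracle kriging interval.
\end{theorem}

For Gaussian residuals and $B\ge m$, this is the rate in \citet[Theorem~2]{sen2026}. An earlier result of the same type, for conformalized ridge regression, is due to \citet{burnaev2014}. The main step of our proof shows that the column constraints shift the scores only slightly, uniformly over sites. Sections~\ref{supp:approx} and~\ref{supp:eff} give the details.

\subsection{Coverage under covariance misspecification}
\label{sec:mis}

The model error $\dM$ compares two laws in dimension $n$, so it can approach one under mild misspecification. For Gaussian residuals we can replace it by a comparison of marginal scales. Let $G(t)=\max\{2\Phi(t)-1,0\}$ be the half-normal distribution function.

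\begin{theorem}[Dimension-free product bound]
\label{thm:mis}
Suppose that Assumption~\ref{ass:np} and \eqref{eq:Lambda} hold. Suppose that, given $\cG$, $e\sim N(0,\Omega)$, where $\Omega$ has condition number at most $\omega$. Let $\kappa_i^2=a_i^\top\Omega a_i$ be the true variance of $Z_i$, and let $q$ solve $n^{-1}\sum_lG(q/\kappa_l)=\gamma$. There is a constant $C=C(\alpha,\Lambda,\omega)$ such that, whenever $p_i>0$,
\begin{equation}
\label{eq:local}
\bigl|\Prob\{y_I\in\Cb\mid\cG,I=i\}-G(q/\kappa_i)\bigr|\le C\varepsilon .
\end{equation}
Moreover,
\begin{equation}
\label{eq:dimfree}
\bigl|\Prob\{y_I\in\Cb\mid\cG\}-\gamma\bigr|
\le\dD\Bigl\{\frac12\log\frac{\max_i\kappa_i}{\min_i\kappa_i}+2C\varepsilon\Bigr\}.
\end{equation}
\end{theorem}

Take $B\ge m$, and suppose that the eigenvalues of $\Omega$ differ from one by a small amount of order $\eta$. The Gaussian coverage bound of \citet{sen2026} is then of order $\eta\sqrt m$, whereas \eqref{eq:dimfree} is of order $\dD(\eta+m^{-1/2})$. Display \eqref{eq:local} is the counterpart of their relative-scale expansion \citep[Theorem~4]{sen2026}. Their expansion allows stronger dependence, but its remainder bound is never of smaller order than $m^{-1/3}$. We prove Theorem~\ref{thm:mis} in Section~\ref{supp:eff}.

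\subsection{Unknown covariance parameters}

Condition (M) requires the covariance to be known up to scale. It is natural to ask for exactness when only its parametric family is known. Bootstrap calibration achieves this asymptotically \citep{sjostedt2003}. In finite samples it is impossible, already for the exponential family used by \citet{sen2026}.

\begin{theorem}[No bounded interval is exact over the family]
\label{thm:imp}
Let $N\ge2$. Suppose that the distances $d_{il}=\|s_i-s_l\|$, $i<l\le N$, are linearly independent over the rationals, as holds for Lebesgue-almost every configuration in the plane. For $\vartheta=(\sigma^2,\tau^2,\phi)\in(0,\infty)^3$, let $(r_1,\ldots,r_N)$ be centred Gaussian with covariance
\[
(\Sigma_\vartheta)_{il}=\sigma^2\exp(-\phi d_{il})+\tau^2\one\{i=l\}.
\]
Let $\widehat C$ be a measurable, possibly randomized, prediction set computed from $r_1,\ldots,r_{N-1}$. If $\Prob_\vartheta(r_N\in\widehat C)$ equals a constant $\gamma_0$ on some nonempty open set of parameters, then
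\[
\Prob_\vartheta(\widehat C\text{ is unbounded})\ge2\gamma_0-1\qquad\text{for every }\vartheta .
\]
For each $\gamma_0\in[1/2,1]$, some such set attains equality.
\end{theorem}

For example, an exact $90\%$ set must be unbounded at least $80\%$ of the time, however many sites are observed. The proof, in Section~\ref{supp:imp}, uses analytic continuation in the nuisance parameters, a method associated with \citet{linnik1968}. At generic sites, exactness in three parameters forces exactness for every covariance matrix with constant diagonal.

\section{Discussion}
\label{sec:disc}

Exact coverage from a model and exact coverage from the design are compatible. They are the column and row totals of one array, and angular scores turn the balanced array into a bounded interval. The interval keeps the guarantee of sequential whitening under elliptical residuals, together with its first-order width. It also recovers the distribution-free guarantee that whitening loses.

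The method is more expensive than whitening, and we have not assessed it numerically. Our efficiency theorem is proved under (M). The efficiency theorem of \citet{sen2026} also covers independent non-Gaussian innovations, which ours does not. Theorem~\ref{thm:imp} concerns equality of coverage, and leaves room for conservative or approximately exact intervals with estimated parameters. It would be useful to know how closely a short interval can approach exactness in that setting.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{proposition}{0}\renewcommand{\theproposition}{S\arabic{proposition}}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\noindent Section~\ref{supp:fail} gives the two counterexamples. Sections~\ref{supp:balance} and~\ref{supp:main} prove the main theorem. Section~\ref{supp:approx} approximates the flags by a fixed threshold, and Section~\ref{supp:eff} deduces the results on width and misspecification. Section~\ref{supp:imp} treats unknown parameters.

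\section{Failure of the existing intervals}
\label{supp:fail}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(a) Let $N=|\mathcal F|+n$. Draw $N$ locations independently and uniformly from the unit square. Take the mean as known, and let the residuals be independent standard normal variables, independent of the locations. Then (D) holds. Write $t_l$ for the first coordinate of the $l$th location, with the target last, and use the working covariance
\[
K_{ll'}+\tau^2\one\{l=l'\},\qquad
K_{ll'}=\sum_{p=1}^{N-1}\cos\{(p-N/2)(t_l-t_{l'})\}.
\]
The frequencies are symmetric about zero, so $K=VV^*$ with $V_{lp}=\exp\{\mathrm i(p-N/2)t_l\}$. Up to nonzero row factors, $V$ is an $N\times(N-1)$ Vandermonde matrix with almost surely distinct nodes. Hence $K$ is singular, while its leading block of size $N-1$ is nonsingular.

As $\tau\to0$, the quantities $e_1,\ldots,e_m$ and $\widehat y$ therefore have finite limits, and the Schur complement $\widehat\nu$ tends to zero. The whitened interval shrinks to a point determined by the locations and the other residuals. The target response almost surely differs from that point. By dominated convergence, the coverage tends to zero.

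(b) Let the fitting residuals be independent of the others. Let $u\sim N(0,Q^{-1})$, where $Q$ is block diagonal with calibration block $(1-t)\one\one^\top+t\,\mathrm{Id}$ and target block $1$. Use the true covariance as working covariance. Then $(Z_1,\ldots,Z_n)\sim N(0,Q)$. As $t\downarrow0$, this vector converges in law to $(Z,\ldots,Z,Z')$, with $Z,Z'$ independent standard normal. The coverage tends to $\Prob(|Z'|\le|Z|)=1/2$.
\end{proof}

\section{Angular scores and balance}
\label{supp:balance}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
If $v=0$, the difference is $0$ at $t=0$ and equals $\Delta_{il}\ge0$ elsewhere. Otherwise put $\psi=\arctan(t/\|v\|)$, so that
\[
e/\|e\|=\cos\psi\ v/\|v\|+\sin\psi\ a_i .
\]
Let $\varrho\le1$ be the length of the projection of $a_l$ on $\operatorname{span}(v,a_i)$. For some constant $\psi_0$,
\[
\theta_i=|\psi|,\qquad\theta_l=\arcsin\{\varrho|\sin(\psi+\psi_0)|\}.
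\]
The second function is continuous and piecewise smooth, with
\[
\Bigl|\frac{d\theta_l}{d\psi}\Bigr|=\frac{\varrho\,|\cos(\psi+\psi_0)|}{\{1-\varrho^2\sin^2(\psi+\psi_0)\}^{1/2}}\le\varrho .
\]
So $\theta_i-\theta_l$ is nondecreasing in $|\psi|$ on each side of zero, and strictly increasing if $\varrho<1$. Since $a_i$ and $a_l$ are linearly independent, $\varrho=1$ implies $v\in\operatorname{span}(a_i,a_l)$. Finally, $e/\|e\|\to\pm a_i$ as $t\to\pm\infty$, so the limit is $\pi/2-\arcsin|a_i^\top a_l|=\Delta_{il}$.
\end{proof}

We record a consequence. Since $n\ge3$, almost every $v\perp a_i$ lies outside $\operatorname{span}(a_i,a_l)$. For such $v$, the difference $\theta_i-\theta_l$ stays below $\Delta_{il}$ and takes any given value for at most two $t$. By Fubini's theorem, for each real $c$ and all $l\ne i$,
\begin{equation}
\label{eq:generic}
\theta_i(u)-\theta_l(u)<\Delta_{il}\quad\text{and}\quad\theta_i(u)-\theta_l(u)\ne c
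\qquad\text{for Lebesgue-almost every }u .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $B$ be finite. Almost surely, the sums $\sum X_{bi}U_{bi}$ are distinct for distinct feasible matrices. The selected matrix is then unique for every value of $\Theta$. Its first row has exactly $j$ zeros, which gives the first identity.

Now draw $u$ from $H$. The rows of $(\Theta,U)$ are independent and identically distributed. Permuting them permutes the rows of the selected matrix, by uniqueness. Hence $X_{1i},\ldots,X_{nB,i}$ have the same law. Their sum is $kB$, so $\E X_{1i}=k/n$. This is the second identity.

Let $B=\infty$. The function $\Psi$ is finite, convex and unchanged by adding a constant to all coordinates. Since the scores are nonnegative, on the hyperplane $\sum_l\lambda_l=0$ it is at least the sum of the $k$ largest coordinates of $-\lambda$. That sum is continuous, positively homogeneous, and positive for $\lambda\ne0$, because $1\le k\le n-1$. Hence $\Psi$ attains its minimum. The minimizers form a closed convex set, whose element of smallest norm is unique and is therefore permuted when the sites are renumbered.

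By \eqref{eq:generic}, for any fixed $\lambda$ the numbers $\theta_i(u)-\lambda_i$ are distinct for almost every $u$. The integrand in \eqref{eq:psi} is Lipschitz in $\lambda$, so dominated convergence gives
\[
\frac{\partial\Psi}{\partial\lambda_i}=\frac kn-\Prob_H\{\theta_i-\lambda_i\text{ is among the $k$ largest}\}.
\]
This vanishes at a minimizer, which proves the second identity. The rule flags exactly $k$ sites when there are no ties. It never flags more, since the lowest of $k+1$ sites has $k$ others at least as high.
\end{proof}

\section{Exact coverage after balancing}
\label{supp:main}

Step~1 below is the usual cycle argument showing that arcs leaving a common node of a network are substitutes \citep{granot1985}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Steps 1--4, $B$ is finite. We parametrize candidates by $t$, as in \eqref{eq:line}.

\emph{Step 1: the set is an interval.} Let $t,t'$ lie on the same closed half-line from zero, with $|t|\le|t'|$. Let $\Theta,\Theta'$ be the corresponding arrays and $X,X'$ the selected matrices. We claim that $X_{1I}=1$ implies $X'_{1I}=1$.

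Suppose not. On the set of rows and columns, draw an arc from row $b$ to column $i$ if $X_{bi}-X'_{bi}=1$, and from column $i$ to row $b$ if $X_{bi}-X'_{bi}=-1$. The two matrices have the same margins, so every vertex has equal in-degree and out-degree. The arc from row $1$ to column $I$ therefore lies on a simple directed cycle. Let $D$ equal $X-X'$ on the cells of this cycle and zero elsewhere. Both $X-D$ and $X'+D$ are feasible. The first row of $D$ has $+1$ in column $I$, $-1$ in one other column $l$, and no other nonzero entry.

Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The optimality of $X$ and $X'$ gives, in lexicographic order,
\[
(\langle\Theta,D\rangle,\langle U,D\rangle)>(0,0)>(\langle\Theta',D\rangle,\langle U,D\rangle).
\]
Hence $\langle\Theta',D\rangle<\langle\Theta,D\rangle$. But the arrays differ only in the first row, so Lemma~\ref{lem:mono} gives
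\[
\langle\Theta',D\rangle-\langle\Theta,D\rangle=(\Theta'_{1I}-\Theta'_{1l})-(\Theta_{1I}-\Theta_{1l})\ge0 .
\]
This contradiction proves the claim. Thus, if $t'$ is retained, so is every point between $0$ and $t'$.

\emph{Step 2: the interval is bounded.} By \eqref{eq:generic}, almost surely $\Theta_{bI}-\Theta_{bl}<\Delta_{Il}$ for all $b\ge2$ and $l\ne I$. By Lemma~\ref{lem:mono}, for all sufficiently large $|t|$,
\begin{equation}
\label{eq:swap}
\Theta_{1I}-\Theta_{1l}>\Theta_{bI}-\Theta_{bl}\qquad(b\ge2,\ l\ne I).
\end{equation}
Suppose that $X_{1I}=0$ for such a $t$. Column $I$ has $kB\ge1$ ones, so $X_{bI}=1$ for some $b\ge2$. Outside column $I$, row $1$ has $k$ ones and row $b$ has $k-1$. Hence some $l\neq I$ has $X_{1l}=1$ and $X_{bl}=0$. Move the ones from $(1,l),(b,I)$ to $(1,I),(b,l)$. This preserves the margins and, by \eqref{eq:swap}, increases the objective, which is impossible. Part (i) follows.

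\emph{Step 3: the product bound.} At the true response, the first row is $\theta(u)$, and the selected matrix is computed without reference to $I$. Put $\gamma_i=\E\{A_i(u)\mid\cG\}$. By Assumption~\ref{ass:np}, the coverage given $\cG$ is $\sum_ip_i\gamma_i$. The first identity in \eqref{eq:balance} gives $n^{-1}\sum_i\gamma_i=\gamma$. The positive and negative parts of $(p_i-1/n)_i$ each sum to $\dD$, so
\begin{equation}
\label{eq:osc}
\Bigl|\sum_ip_i\gamma_i-\gamma\Bigr|
=\Bigl|\sum_i\Bigl(p_i-\frac1n\Bigr)\gamma_i\Bigr|
\le\dD\bigl(\max_i\gamma_i-\min_i\gamma_i\bigr).
\end{equation}
The function $A_i$ takes values in $[0,1]$ and depends on $u$ only through its direction. The second identity in \eqref{eq:balance} therefore gives $|\gamma_i-\gamma|\le\dM$. Hence the left side of \eqref{eq:osc} is at most $\dM$, and the right side is at most $\dD\min\{1,2\dM\}$. This proves (iii).

\emph{Step 4: the two exact cases.} Under (M), $I$ is fixed. Let $\cG$ be trivial or generated by the fitting data, according to the version of (M) assumed. Assumption~\ref{ass:np} holds. The direction of $u=Le$ is a function of the direction of $e$, so $\dM=0$.

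Under (D), renumber the sites by an independent uniform permutation. This leaves the coverage unchanged. By exchangeability, the joint law of the fitting data and the renumbered triples is the same for each value of the permutation. Hence $I$ is uniform and independent of all of them. Let $\cG$ be generated by the fitting data and the renumbered sites. Then Assumption~\ref{ass:np} holds and $\dD=0$. In both cases, (iii) gives (ii).

\emph{Step 5: the case $B=\infty$.} The target is flagged exactly when at least $j$ indices $l\ne I$ satisfy
\begin{equation}
\label{eq:popflag}
\theta_I-\theta_l>\lambda_I-\lambda_l .
\end{equation}
By Lemma~\ref{lem:mono}, this persists as $t$ moves away from zero, so the retained set is an interval that contains zero unless it is empty. Under $H$, site $I$ is flagged with probability $k/n>0$. Since $\theta_I-\theta_l\le\Delta_{Il}$ always, at least $j$ indices have $\Delta_{Il}>\lambda_I-\lambda_l$. For these indices \eqref{eq:popflag} holds at all large $|t|$, so the interval is bounded.

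Steps 3 and 4 apply unchanged when ties have probability zero, as they do under (M) by \eqref{eq:generic}. With ties, Lemma~\ref{lem:balance} gives $n^{-1}\sum_i\gamma_i\ge\gamma$, and under (D) the left side is the coverage.
\end{proof}

\section{Approximation by a fixed threshold}
\label{supp:approx}

In this section $S$ is fixed, $H=N(0,S)$, \eqref{eq:Lambda} holds, and $e\sim N(0,\Omega)$ with $\mathrm{Id}\preceq\Omega\preceq\omega\,\mathrm{Id}$. The simulated rows correspond to $\Omega=\mathrm{Id}$. Define $\kappa_i$ and $q$ as in Theorem~\ref{thm:mis}. The positive constants $c,C$ depend only on $(\alpha,\Lambda,\omega)$ and may change between lines. Our goal is the following.

\begin{proposition}
\label{prop:approx}
For every $i$ and every $B\le\infty$,
\[
\Prob\bigl(\{\text{site $i$ is not flagged}\}\,\triangle\,\{|Z_i|\le q\}\bigr)\le C\varepsilon .
\]
\end{proposition}

The proof uses three lemmas. Lemma~\ref{lem:var} bounds the variance of a count. Lemma~\ref{lem:rank} replaces a comparison of shifted scores by a fixed threshold. Lemma~\ref{lem:shift} shows that the shifts created by the column constraints are small.

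By enlarging $C$, we may assume that $\varepsilon$ is below any given constant depending on $(\alpha,\Lambda,\omega)$. In particular, we take $n\ge64$ and $\gamma\le1-\alpha/2$. The covariance matrix $\Gamma=(a_i^\top\Omega a_l)_{i,l}$ of $(Z_1,\ldots,Z_n)$ is positive definite, with $\|\Gamma\|\le\omega\Lambda$ and $1\le\kappa_l^2\le\omega$.

The first lemma is standard. \citet{sen2026} use the same Hermite expansion for pairs of scores.

\begin{lemma}[Variance of a Gaussian count]
\label{lem:var}
Let $W$ be a Gaussian vector with standard normal coordinates and correlation matrix $P$. For bounded measurable $f_l$,
\[
\Var\Bigl\{\sum_lf_l(W_l)\Bigr\}\le\|P\|\sum_l\Var\{f_l(W_l)\}.
\]
\end{lemma}

\begin{proof}
Let $c_p$ be the vector of the $p$th orthonormal Hermite coefficients of the $f_l$. By Mehler's formula, the variance is $\sum_{p\ge1}c_p^\top P^{\circ p}c_p$, where $P^{\circ p}$ is the entrywise power. By the Schur product theorem,
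\[
\|P\|\,\mathrm{Id}-P^{\circ p}=(\|P\|\,\mathrm{Id}-P)\circ P^{\circ(p-1)}\succeq0 .
\]
Finally, $\sum_{p\ge1}\|c_p\|^2=\sum_l\Var\{f_l(W_l)\}$.
\end{proof}

Put $h_0=G^{-1}(1-\alpha)/4$. For $h\in[-h_0,h_0]^n$, define
\[
F_h(t)=\frac1n\sum_{l=1}^nG\Bigl(\frac{t+h_l}{\kappa_l}\Bigr),
\qquad
E_i(h)=\Bigl\{\#\{l\ne i:|Z_l|>|Z_i|+h_l\}\ge k\Bigr\},
\]
and let $q_h$ solve $F_h(q_h)=\gamma$. Since $G\{(t-h_0)/\sqrt\omega\}\le F_h(t)\le G(t+h_0)$, we have $3h_0\le q_h\le C$. On $[q_h-h_0,q_h+h_0]$, each $t+h_l$ lies in $[h_0,C]$, so $F_h'\ge c$ there. By monotonicity,
\begin{equation}
\label{eq:slope}
|F_h(t)-\gamma|\ge c\min\{|t-q_h|,h_0\}\qquad\text{for all }t .
\end{equation}

\begin{lemma}[Shifted ranks]
\label{lem:rank}
For all $i$ and all $h\in[-h_0,h_0]^n$,
\[
\Prob\bigl(E_i(h)\,\triangle\,\{|Z_i|\le q_h\}\bigr)\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $Z_l=b_lZ_i+V_l$ with $b_l=\Gamma_{li}/\kappa_i^2$. The Gaussian vector $V$ is independent of $Z_i$, its covariance matrix is at most $\Gamma$, and $\Var V_l=\kappa_l^2-b_l^2\kappa_i^2$. Also $\sum_lb_l^2\le\|\Gamma\|^2\le C$. Call $l$ regular if $b_l^2\kappa_i^2\le1/2$. At most $C$ indices are not regular, and $i$ is one of them. Each regular $l$ has $\Var V_l\ge1/2$.

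Condition on $Z_i=z$, and let $Y$ be the count in the definition of $E_i(h)$. For regular $l$, the conditional and unconditional laws of $Z_l$ are normal with variances at least $1/2$. Their total variation distance is thus at most $C(|b_lz|+b_l^2)$. Since $\sum_l|b_l|\le C\sqrt n$,
\[
\bigl|\E(Y\mid Z_i=z)-n\{1-F_h(|z|)\}\bigr|\le C(1+|z|)\sqrt n .
\]
The correlation matrix of the regular $V_l$ has norm at most $2\|\Gamma\|$. Lemma~\ref{lem:var} then gives $\Var(Y\mid Z_i=z)\le Cn$, because the other indices change $Y$ by at most $C$. Therefore
\[
\E\Bigl[\bigl\{Y/n-1+F_h(|z|)\bigr\}^2\Bigm|Z_i=z\Bigr]\le C(1+z^2)/n .
\]

The two events in the lemma are $\{Y/n\ge1-\gamma\}$ and $\{1-F_h(|z|)\ge1-\gamma\}$. They can disagree only if $|Y/n-1+F_h(|z|)|\ge|F_h(|z|)-\gamma|$. By Markov's inequality and \eqref{eq:slope}, the conditional probability of disagreement is at most
\[
\min\Bigl\{1,\ \frac{C(1+z^2)}{n\min\{\bigl||z|-q_h\bigr|,h_0\}^2}\Bigr\}.
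\]
We integrate over $|Z_i|$, whose density is at most one. The region $\bigl||z|-q_h\bigr|>h_0$ contributes at most $C/n$. On the rest, $|z|\le C$, and the contribution is at most $\int_\R\min\{1,C/(ns^2)\}\,ds\le Cn^{-1/2}$.
\end{proof}

We next describe the flags through shifts. Let $B$ be finite. The constraint matrix of \eqref{eq:transport} is totally unimodular, so the selected $X$ is also optimal when its entries range over $[0,1]$ \citep[Chapter~19]{schrijver1986}. By linear programming duality, there are numbers $\mu_b$ and $\lambda_l$ with $\Theta_{bl}-\lambda_l\ge\mu_b$ when $X_{bl}=1$ and $\Theta_{bl}-\lambda_l\le\mu_b$ when $X_{bl}=0$. Say that $i$ is unflagged in row $b$ if $X_{bi}=0$. Each row has exactly $k$ ones. Hence, in a row with scores $(\theta_l)$,
\begin{equation}
\label{eq:dual}
\begin{aligned}
\#\{l\ne i:\theta_l-\lambda_l>\theta_i-\lambda_i\}\ge k
&\ \Longrightarrow\ i\text{ is unflagged}\\
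&\ \Longrightarrow\ \#\{l\ne i:\theta_l-\lambda_l\ge\theta_i-\lambda_i\}\ge k .
\end{aligned}
\end{equation}
For $B=\infty$, \eqref{eq:dual} holds by definition.

To pass between $\theta$ and $Z$, we use the event
\[
\mathcal T_i=\bigl\{\sqrt n/2\le\|e\|\le2\sqrt{\omega n},\ |Z_i|\le\sqrt n/8\bigr\}.
\]
The variable $\|e\|^2$ has mean in $[n,\omega n]$ and variance at most $2\omega^2n$. Chebyshev's inequality gives $\Prob(\mathcal T_i^c)\le C/n$. Since $|Z_l|=\|e\|\sin\theta_l$, the $\theta_l$ and the $|Z_l|$ are in the same order. On $\mathcal T_i$, for every $l$ and $0<\delta\le1$,
\begin{align}
\bigl||Z_l|-|Z_i|\bigr|&\le2\sqrt{\omega n}\,|\theta_l-\theta_i|,\label{eq:conv1}\\
\bigl||Z_l|-|Z_i|\bigr|\le\delta\ &\Longrightarrow\ |\theta_l-\theta_i|<3\delta/\sqrt n .\label{eq:conv2}
\end{align}
For \eqref{eq:conv2}, note that $(|Z_i|+\delta)/\|e\|\le1/2$ and that the derivative of $\arcsin$ is at most $2/\sqrt3$ on $[0,1/2]$.

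\begin{lemma}[The shifts are small]
\label{lem:shift}
There is $K=K(\alpha,\Lambda,\omega)$ with the following property. Suppose that $\delta=K\varepsilon\le\min\{1,h_0\}$. With probability at least $1-\exp(-2n)$ over the simulated rows, whatever the first row, the shifts in \eqref{eq:dual} satisfy
\[
\max_l\lambda_l-\min_l\lambda_l<6\delta/\sqrt n .
\]
For $B=\infty$, the inequality holds deterministically.
\end{lemma}

\begin{proof}
Consider a row drawn from $H$, so that every $\kappa_l=1$. For a site $i$ and a set $J$ of sites with $\beta=|J|/n\ge1/2$, define
\[
E^+_{i,J}=E_i(-\delta\one_J)\cap\mathcal T_i,
\qquad
E^-_{i,J}=E_i(\delta\one_J)^c\cap\mathcal T_i .
\]
For $h=-\delta\one_J$, the equation $F_h(q_h)=\gamma$ gives
\[
G(q_h)=\gamma+\beta\{G(q_h)-G(q_h-\delta)\}\ge\gamma+c\delta .
\]
For $h=\delta\one_J$, it gives $G(q_h)=\gamma-\beta\{G(q_h+\delta)-G(q_h)\}\le\gamma-c\delta$. By Lemma~\ref{lem:rank},
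\begin{equation}
\label{eq:probs}
\Prob(E^+_{i,J})\ge\gamma+c\delta-Cn^{-1/2},
\qquad
\Prob(E^-_{i,J})\ge1-\gamma+c\delta-Cn^{-1/2},
\end{equation}
where $c$ and $C$ do not depend on $K$.

Let $B$ be finite. There are at most $2n2^n$ such events and at least $nB/2$ simulated rows. By Hoeffding's inequality, each event has relative frequency among these rows at least its probability minus $2B^{-1/2}$, except on an event of probability at most $2n2^n\exp(-4n)\le\exp(-2n)$. Choose $K$ so that $cK\varepsilon>Cn^{-1/2}+2B^{-1/2}+1/n$ for all $n$ and $B$. Then every $E^+_{i,J}$ occurs in more than $\gamma nB=jB$ simulated rows, and every $E^-_{i,J}$ occurs in more than $kB$. We may also assume that no simulated row contains tied scores.

Suppose that the range of $\lambda$ is at least $6\delta/\sqrt n$. At least half of the $\lambda_l$ lie weakly on one side of its midpoint. So there is a set $J$ with $|J|\ge n/2$ for which one of the following cases holds.

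\emph{Case 1: $\lambda_i$ is maximal and $\lambda_l\le\lambda_i-3\delta/\sqrt n$ on $J$.} Take a row in which $E^+_{i,J}$ occurs, and an index $l$ counted in $E_i(-\delta\one_J)$. Either $\theta_l>\theta_i$, or $l\in J$ and, by \eqref{eq:conv2}, $\theta_l>\theta_i-3\delta/\sqrt n$. Either way, $\theta_l-\lambda_l>\theta_i-\lambda_i$. By \eqref{eq:dual}, $i$ is unflagged in this row. Column $i$ then has more than $jB$ zeros, contrary to \eqref{eq:transport}.

\emph{Case 2: $\lambda_i$ is minimal and $\lambda_l\ge\lambda_i+3\delta/\sqrt n$ on $J$.} Take a row in which $E^-_{i,J}$ occurs. If $i$ were unflagged, \eqref{eq:dual} would give $k$ indices $l\ne i$ with $\theta_l\ge\theta_i+(3\delta/\sqrt n)\one_J(l)$. By \eqref{eq:conv2} and the absence of ties, these satisfy $|Z_l|>|Z_i|+\delta\one_J(l)$, which $E^-_{i,J}$ excludes. Column $i$ then has more than $kB$ ones, again contrary to \eqref{eq:transport}.

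For $B=\infty$, \eqref{eq:probs} gives $\Prob(E^+_{i,J})>\gamma$ and $\Prob(E^-_{i,J})>1-\gamma$. The same two cases now contradict $\int A_i\,dH=\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $\delta=K\varepsilon$ and $\eta=12\sqrt\omega\,\delta$. We may assume that $\eta\le\min\{1,h_0\}$. Suppose that the conclusion of Lemma~\ref{lem:shift} holds and that $\mathcal T_i$ occurs for the observed row. This fails with probability at most $C/n$. By \eqref{eq:dual} and \eqref{eq:conv1},
\[
E_i(\eta\one)\ \Longrightarrow\ \text{site $i$ is not flagged}\ \Longrightarrow\ E_i(-\eta\one).
\]
The thresholds for these two events are $q-\eta$ and $q+\eta$. By Lemma~\ref{lem:rank}, the probability in the proposition is at most
\[
Cn^{-1/2}+\Prob(q-\eta<|Z_i|\le q+\eta)\le Cn^{-1/2}+2\eta\le C\varepsilon .\qedhere
\]
\end{proof}

\section{Interval width and coverage under misspecification}
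\label{supp:eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Condition on the fitting data if (M) is assumed conditionally. Number the target last. Since $L^{-1}$ is lower triangular with positive diagonal, $Z_n=e_n$. In the units of \eqref{eq:line}, the balanced interval has endpoints $-T_-\le0\le T_+$, where we set $T_\pm=0$ if it is empty. These are functions of $e_1,\ldots,e_m$ and the auxiliary randomness.

First let $e\sim N(0,\mathrm{Id})$. Then $e_n$ is independent of $T_\pm$, and $q=G^{-1}(\gamma)$. Integrating out $e_n$ in Proposition~\ref{prop:approx} gives
\[
\E\bigl\{|\Phi(T_+)-\Phi(q)|+|\Phi(T_-)-\Phi(q)|\bigr\}\le C\varepsilon .
\]
Put $z=\Phi^{-1}(1-\alpha/2)$, so that $q=z+O(1/n)$. By Markov's inequality and the smoothness of $\Phi^{-1}$, we have $T_\pm=z+O_{\Prob}(\varepsilon)$. Since $W^{\mathrm{bal}}=(T_++T_-)\widehat\nu^{1/2}$, the comparison with the oracle follows. The threshold $\widehat q^{\,\mathrm W}$ is a sample quantile, at level $1-\alpha+O(1/m)$, of $m$ independent half-normal variables. Hence $\widehat q^{\,\mathrm W}=z+O_{\Prob}(m^{-1/2})$, and
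\[
\frac{W^{\mathrm{bal}}}{W^{\mathrm W}}=\frac{T_++T_-}{2\widehat q^{\,\mathrm W}}=1+O_{\Prob}(\varepsilon).
\]

Multiplying $(e_1,\ldots,e_m)$ by a positive number multiplies $T_+$, $T_-$ and $\widehat q^{\,\mathrm W}$ by that number. The last ratio thus depends on this vector only through its direction. Under (M) that direction is uniform, so the ratio has the same law as in the Gaussian case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
Condition on $\cG$. Rescaling $e$ changes neither the flags nor the ratios $q/\kappa_i$ and $\kappa_i/\kappa_l$. We may therefore assume that $\mathrm{Id}\preceq\Omega\preceq\omega\,\mathrm{Id}$. Proposition~\ref{prop:approx} gives $|\gamma_i-G(q/\kappa_i)|\le C\varepsilon$ for every $i$. By Assumption~\ref{ass:np}, $\gamma_i$ is the coverage given $\cG$ and $I=i$, which proves \eqref{eq:local}.

The derivative of $G(q/\kappa)$ with respect to $\log\kappa$ is at most $\sup_{t>0}2t\Phi'(t)=2\Phi'(1)<1/2$ in absolute value. Hence
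\[
\max_i\gamma_i-\min_i\gamma_i\le\frac12\log\frac{\max_i\kappa_i}{\min_i\kappa_i}+2C\varepsilon .
\]
Inserting this in \eqref{eq:osc} proves \eqref{eq:dimfree}.
\end{proof}

\section{Exactness over a covariance family}
\label{supp:imp}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Let $f(r)\in[0,1]$ be the probability, over any randomization, that $r_N\in\widehat C(r_1,\ldots,r_{N-1})$. Let $\beta(\Sigma)$ be the expectation of $f$ under $N(0,\Sigma)$. Up to a determinant factor, $\beta$ is a convergent Laplace transform in the entries of $\Sigma^{-1}$. It is therefore real analytic on the cone of positive-definite matrices. The map $\vartheta\mapsto\beta(\Sigma_\vartheta)$ is analytic and equals $\gamma_0$ on an open set, so it equals $\gamma_0$ on all of $(0,\infty)^3$.

\emph{Step 1: exactness extends to every constant diagonal.} Fix $v>0$. On matrices whose diagonal entries all equal $v$, regard $\beta$ as a function of the entries $x=(x_{il})_{i<l}$ above the diagonal. Near $x=0$ there is an absolutely convergent expansion $\beta-\gamma_0=\sum_\nu c_\nu x^\nu$, over multi-indices $\nu$. Take $\sigma^2=\tau^2=v/2$. For all large $\phi$,
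\[
\sum_\nu c_\nu(v/2)^{|\nu|}\exp(-\phi\,\nu\cdot d)=0,
\qquad\nu\cdot d=\sum_{i<l}\nu_{il}d_{il}.
\]
By rational independence the numbers $\nu\cdot d$ are distinct. Only finitely many lie below any given level, since the distances are positive. If some $c_\nu$ is nonzero, choose the one with smallest $\nu\cdot d$, multiply by $\exp(\phi\,\nu\cdot d)$, and let $\phi\to\infty$. Dominated convergence gives $c_\nu=0$, a contradiction. So $\beta=\gamma_0$ near $x=0$. The positive-definite matrices with this diagonal form a convex open set in $x$. By analyticity,
\begin{equation}
\label{eq:constdiag}
\beta(\Sigma)=\gamma_0\quad\text{for every positive-definite $\Sigma$ with constant diagonal.}
\end{equation}

\emph{Step 2: a symmetry identity.} Fix $\vartheta$, let $\zeta\sim N(0,\Sigma_\vartheta)$, and for real $x,y$ define
\[
g(x,y)=\E f\{\zeta+(x,\ldots,x,y)^\top\}.
\]
As a Gaussian convolution, $g$ is continuous, with values in $[0,1]$. Let $V_1,V_2$ be independent centred normal variables with arbitrary positive variances, independent of $\zeta$. The variables $V_1+V_2$ and $V_1-V_2$ have equal variance, so \eqref{eq:constdiag} gives
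\[
\E g(V_1+V_2,V_1-V_2)=\gamma_0 .
\]
Average the integrand over the four sign changes of $(V_1,V_2)$. The average is a bounded continuous function of $(V_1^2,V_2^2)$ with mean $\gamma_0$ for every pair of variances. By uniqueness of Laplace transforms, it is identically $\gamma_0$. That is,
\[
g(x,y)+g(y,x)+g(-x,-y)+g(-y,-x)=4\gamma_0\qquad\text{for all }x,y .
\]

\emph{Step 3: the set is often unbounded.} Taking $x=0$ gives $g(0,y)+g(0,-y)\ge4\gamma_0-2$. On the other hand,
\[
g(0,\pm y)=\Prob\{\zeta_N\pm y\in\widehat C(\zeta_1,\ldots,\zeta_{N-1})\}.
\]
When $\widehat C$ is bounded, this event fails for all large $y$. Hence each of the two terms has limit superior at most $\Prob_\vartheta(\widehat C\text{ is unbounded})$ as $y\to\infty$. This proves the lower bound.

\emph{Step 4: sharpness.} Report $\R$ with probability $2\gamma_0-1$, and otherwise report $[-|r_1|,|r_1|]$. The pair $(r_1,r_N)$ is exchangeable and has a density, so the second set has coverage $1/2$. The total coverage is $\gamma_0$ for every $\vartheta$.

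\emph{Step 5: the condition on the distances is generic.} Let $(n_{il})$ be integers, not all zero. The function $\sum_{i<l}n_{il}\|s_i-s_l\|$ is analytic on the connected, open and dense set of configurations of distinct points in the plane. It is not identically zero. Indeed, if $n_{il}\ne0$, it fails to be differentiable at a configuration where $s_i=s_l$ and no other points coincide. Its zero set therefore has measure zero, and there are only countably many such functions.
\end{proof}

\end{document}
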